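\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{A short convergence proof for the cyclic block\\
generalized gradient projection method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Bonettini, Prato and
Rebegoldi that the limit points of their cyclic block generalized gradient
projection method are stationary and are also limit points of the partial
updates. Once the block index is counted among the parameters, the method
becomes a single Armijo iteration along a continuous field of directions. The
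theorem then follows from the fact that a strict Armijo inequality persists
under small perturbations.
\end{abstract}

\section{Introduction}\label{sec:intro}

We are concerned with the problem
\begin{equation}\label{problem}
\min_{x\in\Omega} f(x),\qquad \Omega=\Omega_1\times\dots\times\Omega_m\subseteq\R^n,
\end{equation}
where each $\Omega_i\subseteq\R^{n_i}$ is nonempty, closed and convex, and $f$
is continuously differentiable but need not be convex. We write $x_i$ for the
$i$-th block of $x$ and $\nabla_i f$ for the corresponding partial gradient. A
point $x\in\Omega$ is \emph{stationary} if
$\nabla f(x)^T(v-x)\ge0$ for all $v\in\Omega$.

Block methods with linesearch update one block at a time, moving it towards the
minimizer of a convex model of $f$. They have been analyzed for cost
approximations \cite{Patriksson}, quadratic models \cite{TY}, gradient
projections with several inner iterations \cite{Bonettini}, and fixed strictly
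convex models with one step per block (\cite[Theorem 4]{RHL},
\cite[Theorem 2]{YPLO}). Bonettini, Prato and Rebegoldi \cite{BPR} allow any
convex model with a unique minimizer, a parameter that may change at every
step, and a variable but bounded number of steps per block. Their Theorem~1
states that every limit point of the iterates is stationary and is a limit
point of each sequence of partial updates.

Their proof follows that of \cite[Theorem 4.2]{Bonettini}. It combines a
two-way characterization of stationary points as fixed points, a limit theorem
for the Armijo rule quoted from \cite{Bertsekas,GS}, a proposition on the
partial updates, and a double induction over blocks and inner iterations along
nested subsequences. It also uses, without proof, the continuity of the
generalized projection.

In this note we prove the same theorem from first principles. We regard the
pair (block, parameter) as one variable $a$ in a compact set, so that the three
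nested loops of the method become one recursion
\begin{equation}\label{flat}
y^{t+1}=y^t+\lambda_t\,d(y^t,a^t),\qquad t=0,1,2,\dots,
\end{equation}
with $d$ continuous. Everything then rests on one statement, in which cycles
and inner iterations play no role: \emph{$d$ vanishes at every limit point of
$\{(y^t,a^t)\}$}. Its proof examines a single fixed trial steplength. It
replaces both the quoted Armijo theorem and the proposition on the partial
updates, and it yields both conclusions of the theorem. The double induction
reduces to a shift of the index $t$, and only the implication from fixed point
to stationarity is needed. We do not analyze vanishing steplengths or rejected
trial points, use the mean value theorem, or rescale search directions.

The individual tools are classical, and our contribution is the reduction that
makes them sufficient. Excluding a limit point by a decrease that is uniform
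near it is Polak's principle \cite{Polak}; see \cite[Section 4.2]{LS} for a
recent use of locally bounded backtracking. Shifting a convergent subsequence
through a cycle is the usual device for Gauss--Seidel methods
\cite{Bertsekas,RHL,TY}. The continuity of the unique minimizer of a convex
function is a standard fact of parametric optimization \cite{Hogan}, and parts
(ii) and (iii) of Proposition~\ref{prop:field} are in \cite{BPR}. All of these
are proved below in the form we need.

Section~\ref{sec:proj} introduces the field $d$ and its three properties.
Section~\ref{sec:method} recalls the method and proves the theorem.
Section~\ref{sec:concl} contains some closing comments.

\section{Generalized projection directions}\label{sec:proj}

We begin with the assumptions of \cite{BPR}.

\begin{definition}\label{def:metric}
For $i=1,\dots,m$ let $S_i\subset\R^{q_i}$ be nonempty and compact. Functions
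$h^i_\sigma:\Omega_i\times\Omega\to\R$, $\sigma\in S_i$, differentiable in
their first argument, are called \emph{block metric functions} if, for all $i$,
$\sigma\in S_i$ and $x\in\Omega$,
\begin{itemize}
\item[(H1)] $h^i_\sigma(\cdot,x)$ is convex and has a unique minimizer
$p_i(x,\sigma)$ on $\Omega_i$, the \emph{generalized projection};
\item[(H2)] $\nabla_1h^i_\sigma(x_i,x)^T(w-x_i)=\nabla_if(x)^T(w-x_i)$ for all
$w\in\Omega_i$;
\item[(H3)] the map $(\sigma,w,x)\mapsto h^i_\sigma(w,x)$ is continuous.
\end{itemize}
\end{definition}

\begin{remark}
In \cite{BPR} the metric functions are continuously differentiable and are said
to depend continuously on $\sigma$. Condition (H3) spells this out as joint
continuity.\footnote{If continuity is imposed only on the sum
$\sum_i h^i_{\sigma_i}$, subtract $h^i_\sigma(x_i,x)$ from $h^i_\sigma(w,x)$.
This affects neither (H1), (H2) nor $p_i$, and the result is a difference of
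two values of the sum, so it satisfies (H3).} The proof in \cite{BPR} relies on
this reading, and Example~\ref{ex:joint} below shows that the theorem is false
if the dependence on $\sigma$ is only pointwise continuous.
\end{remark}

Let $A=\{(i,\sigma):1\le i\le m,\ \sigma\in S_i\}$ be the disjoint union of the
sets $S_i$. It is compact, and sufficiently close elements of $A$ have the same
block index. For $x\in\Omega$ and $a=(i,\sigma)\in A$ define
\[
d(x,a)=\bigl(0,\dots,0,\;p_i(x,\sigma)-x_i,\;0,\dots,0\bigr)\in\R^n,
\]
with the displayed difference in block $i$. By convexity of $\Omega_i$, we have
$x+\lambda d(x,a)\in\Omega$ for all $\lambda\in[0,1]$.

\begin{proposition}\label{prop:field}
The field $d:\Omega\times A\to\R^n$ has the following properties.
\begin{itemize}
\item[(i)] It is continuous.
\item[(ii)] If $d(x,a)\ne0$, then $\nabla f(x)^Td(x,a)<0$.
\item[(iii)] If $d(x,(i,\sigma))=0$, then $\nabla_if(x)^T(w-x_i)\ge0$ for all
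$w\in\Omega_i$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix the block $i$ and write $h_\sigma=h^i_\sigma$ and $p=p_i(x,\sigma)$.

(i) Let $\bar p=p_i(\bar x,\bar\sigma)$ and $\varepsilon>0$. The set
$C=\{w\in\Omega_i:\|w-\bar p\|=\varepsilon\}$ is compact, possibly empty. The
inequality
\[
h_\sigma(w,x)>h_\sigma(\bar p,x)\qquad\text{for all }w\in C
\]
holds at $(x,\sigma)=(\bar x,\bar\sigma)$ by uniqueness of the minimizer. By
(H3) and compactness of $C$, it holds for all $(x,\sigma)$ near
$(\bar x,\bar\sigma)$. For such $(x,\sigma)$, the convex set
$\{w\in\Omega_i:h_\sigma(w,x)\le h_\sigma(\bar p,x)\}$ contains $\bar p$ and
$p$ and does not meet $C$. Hence $\|p-\bar p\|<\varepsilon$.

(ii) If $p\ne x_i$, then (H2), convexity and uniqueness give
\[
\nabla f(x)^Td(x,a)=\nabla_1h_\sigma(x_i,x)^T(p-x_i)
\le h_\sigma(p,x)-h_\sigma(x_i,x)<0 .
\]

(iii) If $x_i$ minimizes $h_\sigma(\cdot,x)$ on $\Omega_i$, the derivative of
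this function at $x_i$ in the direction $w-x_i$ is nonnegative. By (H2) it
equals $\nabla_if(x)^T(w-x_i)$.
\end{proof}

\section{Cyclic block method and its convergence}\label{sec:method}

Algorithm~\ref{alg} restates \cite[Algorithm 2]{BPR}, linesearch included, in
terms of $d$. The requirement $L_i^{(k)}\ge1$ is implicit in \cite{BPR};
without it a block might never be updated.

\begin{algorithm}[ht]
\caption{Cyclic block generalized gradient projection method}\label{alg}
Fix $x^{(0)}\in\Omega$, constants $\beta,\delta_1,\dots,\delta_m\in(0,1)$ and
positive integers $L_1,\dots,L_m$.\\
\textsc{For} $k=0,1,2,\dots$
\begin{itemize}
\item[1] Set $y=z(k,0)=x^{(k)}$.
\item[2] \textsc{For} $i=1,\dots,m$
  \begin{itemize}
  \item[2.1] Choose $L_i^{(k)}\in\{1,\dots,L_i\}$ and perform the following
  \emph{step} $L_i^{(k)}$ times.\\
  Choose $\sigma\in S_i$ and set $a=(i,\sigma)$. Let $\lambda$ be the largest
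  of the trial steplengths $1,\delta_i,\delta_i^2,\dots$ such that
  \begin{equation}\label{armijo}
  f(y+\lambda d(y,a))-f(y)\le\beta\lambda\nabla f(y)^Td(y,a),
  \end{equation}
  and replace $y$ by $y+\lambda d(y,a)$.
  \item[2.2] Set $z(k,i)=y$.
  \end{itemize}
\item[3] Set $x^{(k+1)}=z(k,m)$.
\end{itemize}
\end{algorithm}

If $d(y,a)=0$, then \eqref{armijo} holds with $\lambda=1$. Otherwise
$\nabla f(y)^Td(y,a)<0$, and since $\beta<1$ the definition of the derivative
shows that \eqref{armijo} holds \emph{strictly} for all small $\lambda>0$. So
every step is well defined, stays in $\Omega$ and does not increase $f$.

Number the steps of the entire run $t=0,1,2,\dots$, and let $y^t$, $a^t$ and
$\lambda_t$ be the starting point, the pair and the steplength of step $t$.
This is the recursion \eqref{flat}.

\begin{proposition}\label{prop:zero}
The field $d$ vanishes at every limit point of $\{(y^t,a^t)\}$.
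\end{proposition}

\begin{proof}
Suppose that $d(\bar y,\bar a)\ne0$ at a limit point $(\bar y,\bar a)$. As just
observed, there are a trial steplength $\tau$ for the block of $\bar a$ and a
number $c>0$ such that
\[
f(y+\tau d(y,a))-f(y)\;<\;\beta\tau\nabla f(y)^Td(y,a)\;<\;-c
\]
at $(y,a)=(\bar y,\bar a)$. By continuity these inequalities hold in a
neighbourhood of $(\bar y,\bar a)$ on which the block index is constant. For
each of the infinitely many $t$ with $(y^t,a^t)$ in this neighbourhood, the
first inequality gives $\lambda_t\ge\tau$. Then \eqref{armijo} and the second
inequality give $f(y^{t+1})-f(y^t)<-c$. Since no step increases $f$, we obtain
$f(y^t)\to-\infty$. This is impossible, because a subsequence of $\{f(y^t)\}$
tends to $f(\bar y)$.
\end{proof}

We can now prove \cite[Theorem 1]{BPR}.

\begin{theorem}\label{thm}
Let $\{x^{(k)}\}$ be generated by Algorithm~\ref{alg}, and suppose that
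$x^{(k)}\to\bar x$ along an infinite set of indices $K$. Then $z(k,i)\to\bar x$
along $K$ for every $i=1,\dots,m$, and $\bar x$ is stationary for
problem~\eqref{problem}.
\end{theorem}

\begin{proof}
Let $T$ be any infinite set of indices along which $y^t\to\bar x$. The pairs
$(y^t,a^t)$, $t\in T$, lie in a compact subset of $\Omega\times A$, and the
continuous field $d$ vanishes at all their limit points by
Proposition~\ref{prop:zero}. Hence $d(y^t,a^t)\to0$ along $T$. As
$\lambda_t\le1$, it follows that $y^{t+1}\to\bar x$ along $T$ as well.

Let $t_k$ be the first step of cycle $k$, so that $x^{(k)}=y^{t_k}$, and let
$L=L_1+\dots+L_m$. Applying the previous paragraph $L$ times, we find that
$y^{t_k+s}\to\bar x$ along $K$ for $s=0,\dots,L$. Each $z(k,i)$ is one of the
points $y^{t_k},\dots,y^{t_k+L}$, so $z(k,i)\to\bar x$ along $K$ for
$i=0,\dots,m$.

Finally, fix $i\in\{1,\dots,m\}$. In cycle $k$, the first step on block $i$
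starts at $z(k,i-1)$. Since $S_i$ is compact, $\{(y^t,a^t)\}$ therefore has a
limit point of the form $(\bar x,(i,\bar\sigma))$. By
Propositions~\ref{prop:zero} and~\ref{prop:field}(iii),
$\nabla_if(\bar x)^T(v_i-\bar x_i)\ge0$ for all $v\in\Omega$. Summing over $i$
shows that $\bar x$ is stationary.
\end{proof}

The following example is not part of the proof. It only justifies the form of
(H3).

\begin{example}\label{ex:joint}
Take $m=1$, $\Omega=\R$, $f(x)=x$, $S_1=[0,1]$ and
\[
h_\sigma(w,x)=w+\tfrac12\gamma(\sigma,x)(w-x)^2,\qquad
\gamma(\sigma,x)=1+\frac{2\sigma^2x^2}{\sigma^6+x^6},\qquad \gamma(0,0)=1 .
\]
Each $h_\sigma$ is smooth and satisfies (H1) and (H2), and $h_\sigma(w,x)$ is
continuous in $\sigma$ for fixed $(w,x)$. The direction is
$-1/\gamma(\sigma,x)$, and $\lambda=1$ is always accepted. Choose $L_1=1$,
$x^{(0)}=1$, and $\sigma=x^{(k)}$ in cycle $k$. The iteration is then
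$x\mapsto x-x^2/(1+x^2)$. Its iterates decrease to $0$, which is not
stationary.
\end{example}

\section{Conclusions}\label{sec:concl}

The convergence theorem of \cite{BPR} follows from two facts: the generalized
projection is continuous, and a strict Armijo inequality is an open condition.
The metric functions enter only through Proposition~\ref{prop:field}, and the
cyclic order enters only in the last two paragraphs of the proof of
Theorem~\ref{thm}. The same proof therefore gives stationarity of the limit
points of \eqref{flat} for any field with properties (i)--(iii), and for any
order of the blocks in which every block occurs in every $L$ consecutive steps,
for some fixed $L$.

\end{document}
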